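# A sharp lower bound on the gap of long-time quantum enhanced Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum-enhanced Markov chain Monte Carlo, a measured transverse-field quench supplies the moves of a Metropolis chain. Orfi and Sels bounded the long-time gap of this chain from above and found that delocalized eigenstates make it exponentially small. We determine how severe this effect can be. Fix the field $h>0$ and the inverse temperature $0<\beta<\infty$, and average the proposal over infinite time. For every classical Hamiltonian on $N$ spins whose single-flip energy changes are $o(N/\log N)$, the gap is at least $e^{-Nr(\beta h)-o(N)}$ times the gap of single-spin-flip Metropolis. The rate $r(\beta h)<\min(\beta h,\ln 2)$ is explicit, and nothing is assumed about the eigenstates. The rate is optimal for every $\beta$ and $h$: we construct finite-range spin chains, with many-body interactions, that come arbitrarily close to it. On the ferromagnetic mixed-field Ising chain, a standard model of thermalization, the bound shows that at every $h$ the quench beats uniform proposals by an exponential factor once the temperature is low enough.

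## I. Introduction

Many computations in statistical physics and optimization reduce to drawing configurations of $N$ spins from the Boltzmann distribution

$$\pi(x)=\frac{1}{\mathcal Z}e^{-\beta H_c(x)}$$

of a classical Hamiltonian $H_c$. Layden et al. [1] proposed a Markov chain for this task in which a quantum quench suggests each move and a classical Metropolis step accepts or rejects it. Numerical studies of small spin glasses show favourable scaling [1,2], while for a marked-item problem there is provably no speedup [3].

Orfi and Sels [4] studied long quenches. They bounded the spectral gap from above by inverse participation ratios (IPRs) of classical states in the eigenbasis of the quench. These ratios are expected to be exponentially small at any fixed field, an orthogonality catastrophe. For completely delocalized eigenstates the proposal is uniform, and they concluded that an ergodic quench gives no advantage. Later work uses ramps to soften this effect, with evidence from upper bounds and numerics [5]. Reference [4] notes that lower bounds are harder to obtain. We know of no earlier lower bound on the long-time gap that covers general interacting models at fixed field.

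This work gives such a bound and shows that its exponential rate is optimal. Let

$$s(u)=-\tfrac{1+u}{2}\ln\tfrac{1+u}{2}-\tfrac{1-u}{2}\ln\tfrac{1-u}{2}$$

be the entropy of a spin with polarization $u$. For $a>0$ define

$$r(a)=au=s(u),\qquad\text{where } u\in(0,1)\text{ solves } s(u)=au. \tag{1}$$

The function $r$ is increasing, with $r(a)\sim a$ as $a\to0$ and $r(a)=\ln2-(\ln 2)^2/(2a^2)+O(a^{-4})$ as $a\to\infty$.

Theorem 1 shows that, when single flips change the energy by $o(N/\log N)$, the long-time chain is slower than the local chain by at most $e^{Nr(\beta h)+o(N)}$. This limits every possible refinement of the IPR bound. Theorem 2 shows that finite-range models with many-body interactions approach this rate. Corollary 4 compares the quench with uniform proposals on lattice ferromagnets.

## II. Algorithm Overview

Throughout, $N\ge2$, $h>0$ and $0<\beta<\infty$. Write $E_x=H_c(x)$, and write $x\sim y$ if $x$ and $y$ differ in one spin. Let $J=\max_{x\sim y}|E_x-E_y|$. The quench Hamiltonian is

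$$H=H_c+hX=\sum_\lambda\lambda\,\Pi_\lambda,\qquad X=\sum_{i=1}^N\sigma_i^x,$$

where $\lambda$ runs over distinct eigenvalues and the spectral projectors $\Pi_\lambda$ are real symmetric matrices. The long-time proposal is

$$Q(x,y)=\lim_{T\to\infty}\frac1T\int_0^T|\langle y|e^{-iHt}|x\rangle|^2dt=\sum_\lambda\Pi_\lambda(x,y)^2. \tag{2}$$

For a simple spectrum this is the proposal of Ref. [4]. We allow degeneracies. In the theory of quantum walks, $Q$ is called the average mixing matrix [6]. Repeatedly measured walks without a Metropolis step were studied in Ref. [7].

A move from $x$ to $y$ is accepted with probability $\min(1,\pi(y)/\pi(x))$. Put $\mu_{xy}=\min(\pi(x),\pi(y))$. The transition matrix $P$ then satisfies $\pi(x)P(x,y)=\mu_{xy}Q(x,y)$, plus a nonnegative diagonal term from rejections. The kernels $\mu$ and $Q$ are positive semidefinite, so by the Schur product theorem $P$ has no negative eigenvalues. Its absolute spectral gap, which controls the mixing time [8], is therefore

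$$\delta=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \mathcal E(f)=\frac12\sum_{x,y}\mu_{xy}\,Q(x,y)\,(f_x-f_y)^2. \tag{3}$$

The scaling exponent is $k=\limsup_{N\to\infty}(-N^{-1}\log_2\delta)$.

We use the same two classical baselines as Ref. [4]. The local chain proposes to flip one random spin. Its gap $\delta_{\rm loc}$ is the minimum in Eq. (3) with $\mathcal E$ replaced by

$$\mathcal E_{\rm loc}(f)=\frac1{2N}\sum_{x\sim y}\mu_{xy}(f_x-f_y)^2,$$

where the sum is over ordered pairs. Its exponent is $k_{\rm loc}$. The uniform chain has $Q=2^{-N}$. Taking $f$ to be the indicator of a ground state gives

$$\delta_{\rm unif}\le 2^{-N}/\pi_{\max},\qquad \pi_{\max}=\max_x\pi(x). \tag{4}$$

## III. Comparison Analysis

A single cut gives an upper bound on the gap, but a lower bound must handle every $f$. We therefore compare $\mathcal E$ with $\mathcal E_{\rm loc}$, in the spirit of Ref. [9]. The usual comparison of individual transition probabilities is too weak here, since $Q(x,y)$ may be as small as $2^{-N}$ for neighbours. Instead we treat one eigenspace at a time.

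**Theorem 1.** *Let $\ell=\lceil\log_2(4\sqrt N)\rceil$ and $\Delta=2\ell J+4h\sqrt{\ell N}$. For every $H_c$,*

$$\delta\;\ge\;\Big(\frac{h}{17N\Delta}\Big)^2e^{-4\beta\Delta}\;e^{-Nr(\beta h)}\;\delta_{\rm loc}. \tag{5}$$

*In particular, if $\beta$ and $h$ are fixed and $J=o(N/\log N)$, then $\delta\ge e^{-Nr(\beta h)-o(N)}\delta_{\rm loc}$.*

The rate comes from a balance between energy and entropy. An eigenstate causes rejections when its classical energy lies far above its eigenvalue. An excess of up to $huN$ costs at most a factor $e^{-\beta huN}$. A larger excess requires transverse polarization above $u$, and there are only about $e^{Ns(u)}$ such eigenstates. Equation (1) equates the two costs.

*Proof.* Fix a real function $f$, let $F=\operatorname{diag}(f)$, and put $C_\lambda=[F,\Pi_\lambda]$. Then $C_\lambda(x,y)=(f_x-f_y)\Pi_\lambda(x,y)$, so

$$2\mathcal E(f)=\sum_\lambda\sum_{x,y}\mu_{xy}\,C_\lambda(x,y)^2. \tag{6}$$

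**Step 1: an energy window.** For $x\sim y$,

$$h=\langle x|(H-E_x)|y\rangle=\sum_\lambda(\lambda-E_x)\,\Pi_\lambda(x,y). \tag{7}$$

Consider vectors supported within Hamming distance $\ell-1$ of $x$. On them $H_c-E_x$ has norm at most $\ell J$. For $j<\ell$, the block of $X$ from distance $j$ to distance $j+1$ has at most $N$ ones per column and $\ell$ ones per row, so its norm is at most $\sqrt{\ell N}$. Splitting $X$ into raising and lowering parts bounds its norm on these vectors by $2\sqrt{\ell N}$. Since $\|(H-E_x)|x\rangle\|=h\sqrt N$, we obtain

$$\|(H-E_x)^\ell|x\rangle\|\le h\sqrt N\,(\Delta/2)^{\ell-1}.$$

By Cauchy–Schwarz, the terms of Eq. (7) with $|\lambda-E_x|>\Delta$ have total absolute value at most

$$\Delta^{1-\ell}\sum_\lambda|\lambda-E_x|^\ell\,\|\Pi_\lambda|x\rangle\|\,\|\Pi_\lambda|y\rangle\|\le h\sqrt N\,2^{1-\ell}\le h/2.$$

Hence

$$\frac{h}{2\Delta}\le\sum_{|\lambda-E_x|\le\Delta}|\Pi_\lambda(x,y)|\qquad(x\sim y). \tag{8}$$

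**Step 2: counting hot eigenvalues.** Take $u$ from Eq. (1) with $a=\beta h$, write $r=r(\beta h)$, and set

$$w=h(uN+1)+2\Delta.$$

Let $L_\lambda$ project onto the configurations $z$ with $E_z\le\lambda+w$. Call $\lambda$ *hot* if its eigenspace contains a unit vector $\psi$ with $\langle\psi|L_\lambda|\psi\rangle<1/N$. Otherwise call it *cold*.

Such a vector satisfies $hX\psi=-(H_c-\lambda)\psi$, so

$$\|X\psi\|^2\ge(1-1/N)(uN+1)^2\ge u^2N^2.$$

For $\alpha>0$ the function $t\mapsto\cosh(\alpha\sqrt t)$ is convex and increasing. Jensen's inequality gives $\langle\psi|\cosh\alpha X|\psi\rangle\ge e^{\alpha uN}/2$. Vectors belonging to different eigenvalues are orthogonal, and $\operatorname{Tr}\cosh\alpha X=(2\cosh\alpha)^N$. Choosing $\tanh\alpha=u$ bounds the number of hot eigenvalues by

$$\mathcal N\le2e^{N(\ln(2\cosh\alpha)-\alpha u)}=2e^{Ns(u)}=2e^{Nr}. \tag{9}$$

**Step 3: factoring a cold commutator.** Fix a cold $\lambda$ and drop the subscript. On the range of $\Pi$ we have $\Pi L\Pi\ge1/N$. Taking the inverse on that range, define

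$$T=L\,\Pi\,(\Pi L\Pi)^{-1}\Pi.$$

Then $\Pi T=\Pi$, $T=LT=T\Pi$ and $\|T\|\le\sqrt N$. From $C=F\Pi-\Pi F$ we get

$$CT=F\Pi-\Pi FT,\qquad T^{\mathsf T}C=T^{\mathsf T}F\Pi-\Pi F,\qquad T^{\mathsf T}CT=T^{\mathsf T}F\Pi-\Pi FT.$$

Therefore $C=CT+T^{\mathsf T}C-T^{\mathsf T}CT$. Multiply by $L$ on both sides and use $C^{\mathsf T}=-C$. The result is

$$LCL=L(D-D^{\mathsf T})L,\qquad D=\big(1-\tfrac12T^{\mathsf T}\big)(LCL)\,T.$$

The matrix $D$ satisfies $D=D\Pi$, and $\|D\|_2\le2N\|LCL\|_2$ in the Hilbert–Schmidt norm. Let $d_\lambda(x)$ be the Euclidean norm of row $x$ of $D$. Whenever $E_x,E_y\le\lambda+w$,

$$|C_\lambda(x,y)|\le d_\lambda(x)\,\|\Pi_\lambda|y\rangle\|+d_\lambda(y)\,\|\Pi_\lambda|x\rangle\|. \tag{10}$$

Because $\sum_\lambda\|\Pi_\lambda|y\rangle\|^2=1$, this estimate can be summed over cold eigenvalues without paying for their number.

Put $\rho_\lambda=e^{-\beta(\lambda+w)}/\mathcal Z$ and $R(x)=\sum_{\lambda\text{ cold}}\rho_\lambda d_\lambda(x)^2$. Any two configurations $z,z'$ retained by $L_\lambda$ have $\mu_{zz'}\ge\rho_\lambda$. Equation (6) then gives

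$$\sum_xR(x)\le4N^2\sum_{\lambda\text{ cold}}\rho_\lambda\|L_\lambda C_\lambda L_\lambda\|_2^2\le8N^2\,\mathcal E(f). \tag{11}$$

**Step 4: summing over edges.** Let $x\sim y$ and $|\lambda-E_x|\le\Delta$. Since $J\le\Delta$, both $E_x$ and $E_y$ are at most $\lambda+w$. Also

$$\mu_{xy}\le\pi(x)\le e^{\beta(w+\Delta)}\rho_\lambda.$$

Multiply Eq. (8) by $|f_x-f_y|$ and apply Eq. (10) to the cold terms. This gives three sums, one hot and two cold. Cauchy–Schwarz yields

$$\frac{h^2}{4\Delta^2}\,\mu_{xy}(f_x-f_y)^2\le3\mathcal N\sum_\lambda\mu_{xy}C_\lambda(x,y)^2+3e^{\beta(w+\Delta)}\big(R(x)+R(y)\big).$$

Summing over ordered neighbours and using Eqs. (6) and (11),

$$\frac{Nh^2}{2\Delta^2}\,\mathcal E_{\rm loc}(f)\le\Big(6\mathcal N+48N^3e^{\beta(w+\Delta)}\Big)\mathcal E(f).$$

Since $h\le\Delta$, we have $\beta(w+\Delta)\le Nr+4\beta\Delta$. By Eq. (9), the bracket is at most $60N^3e^{Nr+4\beta\Delta}$. This implies Eq. (5). ∎

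## IV. Performance

### A. Lattice Models

By a *lattice model* we mean a family of Hamiltonians on cubes or tori in a fixed dimension $d$. There is one interaction term per site, and the range and size of the terms are bounded independently of $N$. Disorder and many-body terms are allowed. The $\pm J$ Edwards–Anderson spin glass is an example.

At fixed $\beta$, every lattice model satisfies

$$\delta_{\rm loc}\ge N^{-2}e^{-O(N^{1-1/d})}. \tag{12}$$

This is a standard canonical path bound [10], and Appendix A gives the proof. Thus $k_{\rm loc}=0$, and any positive exponent $k$ is caused by the quench.

**Theorem 2.** *For every $\beta,h>0$,*

$$\sup_{\text{lattice models}}k=\frac{r(\beta h)}{\ln2}<1.$$

*More precisely, for each $\eta>0$ there are an integer $n$ and a one-dimensional lattice model with $n$-body terms, defined for $N$ divisible by $n$, such that $H$ has simple spectrum, $\delta_{\rm loc}=\Omega(N^{-2})$, and $\delta\le2e^{-N(r(\beta h)-\eta)}$ for large $N$.*

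In particular, the rate in Theorem 1 cannot be lowered. Some values of the worst-case exponent are:

| $\beta h$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $r(\beta h)/\ln 2$ | 0.139 | 0.542 | 0.778 | 0.925 | 0.986 |

The extremal chain is built from blocks. In each block, the classical ground state resonates with about $e^{ns(u)}$ polarized states, all on a plateau of classical energy about $hun$. A proposal returns to the ground state with probability about $e^{-ns(u)}$. Otherwise it lands on the plateau and is accepted with probability about $e^{-\beta hun}$. Appendix B realizes this picture with a uniform transverse field and proves the following.

**Lemma 3.** *Fix $\beta,h,\eta>0$. There are an integer $n$, an $n$-spin configuration $x_0$, and a nonempty bounded open set $\mathcal V$ of energy functions on $n$ spins with the following property. Every $V\in\mathcal V$ has $x_0$ as its unique ground state, and the long-time proposal $Q_V$ of $V+hX$ satisfies*

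$$\sum_yQ_V(x_0,y)\,e^{-\beta(V(y)-V(x_0))}\le e^{-n(r(\beta h)-\eta)}. \tag{13}$$

*Proof of Theorem 2.* The upper bound on $k$ follows from Theorem 1 and Eq. (12).

For the converse, choose $V\in\mathcal V$ with distinct values. By Rellich's theorem [11], the eigenvalues of $\tau V+hX$ can be labelled as real analytic functions of $\tau\in\mathbb R$. The difference of any two branches is unbounded as $\tau\to\infty$. It is therefore nonconstant, and takes each given value only on a discrete set.

Place $N/n$ blocks in a row, with energies $\tau_1V,\tau_2V,\dots\in\mathcal V$. Choose the $\tau_b$ near $1$ successively, so that the eigenvalue differences of each new block avoid zero and all eigenvalue differences of the preceding system. Then $H$ has simple spectrum and product eigenvectors, so $Q=\bigotimes_bQ_{\tau_bV}$.

Let $f$ be the indicator of the ground state $x_*=(x_0,\dots,x_0)$. Equations (3) and (13) give

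$$\delta\le\frac{1}{1-\pi(x_*)}\sum_yQ(x_*,y)\,e^{-\beta(E_y-E_{x_*})}\le\frac{e^{-N(r(\beta h)-\eta)}}{1-\pi(x_*)}.$$

Since $\mathcal V$ is bounded, this is a lattice model and $\pi(x_*)\to0$. The bound on $\delta_{\rm loc}$ is Eq. (12) with $d=1$. ∎

### B. Ising Chain

At positive temperature the uniform chain also has an exponent below one, so the comparison needs an estimate of $\pi_{\max}$.

**Corollary 4.** *Suppose a lattice model satisfies $1/\pi_{\max}\le2(1+e^{-\gamma\beta})^N$ for some $\gamma>0$ and all $\beta$. Then, at fixed $\beta$ and $h$,*

$$\frac{\delta}{\delta_{\rm unif}}\ge e^{cN-o(N)},\qquad c=\ln2-r(\beta h)-\ln(1+e^{-\gamma\beta}).$$

*For every $h>0$, the constant $c$ is positive for all sufficiently large $\beta$. If $h\le\gamma/4$, it is positive for all $\beta>0$.*

*Proof.* The ratio bound follows from Theorem 1 with Eqs. (4) and (12).

Put $a=\beta h$. We have $\ln2-s(u)\ge u^2/2$, and concavity gives $s(u)\ge(1-u)\ln2$. Hence

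$$\ln2-r(a)\ge\frac{u^2}{2}\ge\frac12\Big(\frac{\ln2}{a+\ln2}\Big)^2. \tag{14}$$

This exceeds $e^{-\gamma\beta}$ for large $\beta$.

For $h\le\gamma/4$ it suffices to show $r(a)<\rho(a)$, where $\rho(a)=\ln2-\ln(1+e^{-4a})$. This function is concave and increasing, with $\rho(0)=0$ and $\rho(0.6)>0.6$. For $a\le0.6$ it follows that $\rho(a)>a>r(a)$. For $a>0.6$, suppose $r(a)\ge\rho(a)$. Then $u>0.6/a$, and

$$\ln2-r(a)>0.18/a^2>e^{-4a}>\ln2-\rho(a),$$

a contradiction. ∎

Consider the periodic chain

$$H_c=-\sum_i\sigma_i^z\sigma_{i+1}^z-g\sum_i\sigma_i^z,\qquad g\ge0.$$

The energy above the ground state is at least twice the number of domain walls, so the hypothesis holds with $\gamma=2$. The quench therefore beats uniform proposals exponentially at every temperature when $h\le1/2$. At $\beta=5$, the value used in Ref. [4], Eq. (14) gives the same conclusion for all $0<h\le14$. A lattice ferromagnet in any dimension with longitudinal field $g>0$ satisfies the hypothesis with $\gamma=2g$.

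The range at $\beta=5$ includes $(g,h)=(0.809,0.9045)$, where numerical work supports eigenstate thermalization for all eigenstates [12]. The corollary holds whether or not the chain thermalizes. The argument of Ref. [4] is correct for eigenstates spread evenly over the whole Hilbert space. If the evidence of Ref. [12] is accepted, its no-advantage conclusion does not extend to ergodicity in the usual many-body sense. The guaranteed margin at this point is modest: $k\le0.984$, against an exponent above $0.9999$ for uniform proposals.

### C. Spin Glasses and Mean-Field Models

In the Sherrington–Kirkpatrick and $p$-spin models of Ref. [4], with $p$ fixed, each single-flip energy change is a Gaussian of bounded variance plus a bounded field. A union bound over the edges of the hypercube gives $J=O(\sqrt N)$, except with exponentially small probability. Theorem 1 then gives, almost surely,

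$$k\le k_{\rm loc}+\frac{r(\beta h)}{\ln2}\le k_{\rm loc}+\frac{\beta h}{\ln 2}.$$

Thus $\limsup_{h\to0}k\le k_{\rm loc}$, even though the thermodynamic limit is taken first. This proves one direction of the weak-field correspondence that Ref. [4] obtains from perturbation theory at fixed $N$. For any model with bounded $J$, the choice $h=1/N$ in Eq. (5) gives $\delta\ge\delta_{\rm loc}/\mathrm{poly}(N)$ at fixed $\beta$, regardless of resonances.

The exponential loss can also be absent at fixed field. If $H_c$ is invariant under permutations of the spins, decomposition by total spin shows that $H$ has at most $(N+1)^2$ distinct eigenvalues. Equation (8) then gives

$$Q(x,y)\ge\frac{h^2}{4\Delta^2(N+1)^2}\qquad(x\sim y).$$

For the Curie–Weiss model, for example, $\delta\ge\delta_{\rm loc}/\mathrm{poly}(N)$ at every fixed $h$.

## V. Conclusion

For Hamiltonians with $J=o(N/\log N)$, the worst slowdown of a long transverse-field quench relative to local moves has exponential rate exactly $r(\beta h)$. The rate balances the energy released by a polarized eigenstate against the number of such eigenstates. At positive temperature it is below $\ln2$, however delocalized the eigenstates are.

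These results concern the infinite-time average and count Markov steps rather than evolution time. They do not show an advantage over the best classical methods, since on lattice models the local chain is already subexponential. In the extremal models, the order and strength of the interactions grow as $\eta\to0$. The worst-case rate for two-body interactions is at most $r(\beta h)$, and its exact value remains open.

## Appendix A: Local Chain Lower Bound

Order the sites lexicographically. Let $B$ be the largest total sup-norm of the terms that meet both $\{1,\dots,i\}$ and $\{i+1,\dots,N\}$, over all $i$. For a lattice model, $B=O(N^{1-1/d})$ and $J=O(1)$.

Given $x$ and $y$, let $z^i$ agree with $y$ on the first $i$ sites and with $x$ elsewhere. Let $\bar z^i$ be the opposite hybrid. For each $i$ the map $(x,y)\mapsto(z^i,\bar z^i)$ is a bijection, and

$$\pi(x)\pi(y)\le e^{4\beta B}\pi(z^i)\pi(\bar z^i).$$

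Write $\nabla_if$ for the change in $f$ when spin $i$ is flipped. Then

$$\operatorname{Var}_\pi f\le\frac N2\sum_{i,x,y}\pi(x)\pi(y)\big(f_{z^i}-f_{z^{i-1}}\big)^2\le\frac N2e^{4\beta B}\sum_{i,z}\pi(z)\big(\nabla_if(z)\big)^2\le N^2e^{\beta(4B+J)}\mathcal E_{\rm loc}(f).$$

This proves Eq. (12).

## Appendix B: Worst-Case Block

We prove Lemma 3. Take $u$ from Eq. (1) with $a=\beta h$, and write $r=r(\beta h)$. For a large integer $m_0$ put

$$\nu_0=\Big\lfloor\frac{(1-u)m_0}{2}\Big\rfloor,\qquad q=\binom{m_0}{\nu_0}=e^{m_0r+O(\log m_0)},\qquad W=h(m_0-2\nu_0).$$

Note that $\beta W\ge m_0r$.

### 1. A ladder of subset sums

We first find integers $m=m_0+O(\log m_0)$ and $\nu\ge1$ with $m-2\nu=m_0-2\nu_0$, together with nonnegative integer weights $\theta_1,\dots,\theta_m$. We require the sums $\theta(S)=\sum_{i\in S}\theta_i$ over sets of size $\nu$ to include $q$ consecutive integers. The argument uses random subset sums, as in Ref. [13].

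Choose $\theta_1,\dots,\theta_{m_0}$ independently and uniformly in $\{0,\dots,q-1\}$. Two distinct sets have equal sums modulo $q$ with probability $1/q$. For some choice of weights, at most $2q$ ordered pairs of $\nu_0$-sets, including equal pairs, have congruent sums. By Cauchy–Schwarz these sums cover at least half of the residues.

Now append two indices with weights $0$ and $t\in\{0,\dots,q-1\}$, and require each set to contain exactly one of them. The set $U$ of missed residues becomes $U\cap(U+t)$. Averaged over $t$, its density is the square of the density of $U$. After $\ell_0=\lceil\log_2m_0\rceil$ suitably chosen pairs, the density is at most $2^{-m_0}<1/q$, so no residue is missed.

Every $v\in\{0,\dots,q-1\}$ is now represented by a sum $v+jq$ with $0\le j<\nu_0+\ell_0\le2^{\ell_0+1}$. Append $\ell_0+1$ further pairs, with weights $0$ and $2^iq$ for $0\le i\le\ell_0$. Choosing one index from each pair raises $j$ to exactly $2^{\ell_0+1}-1$.

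Each pair adds two to $m$ and one to $\nu$. We have obtained $\nu$-sets $S_1,\dots,S_q$ and an integer $j_0$ with

$$\theta(S_j)=j_0+j,\qquad j=1,\dots,q.$$

### 2. Dissolving one level in the ladder

We couple one level to this ladder, in a finite version of the Bixon–Jortner model [14]. Partial fractions give

$$G(\zeta):=\frac{\prod_{j=1}^q(\zeta-j)}{\prod_{j=0}^q(\zeta-j-\frac12)}=\sum_{j=0}^q\frac{p_j}{\zeta-j-\frac12},\qquad p_j=4^{-q}\binom{2j}{j}\binom{2q-2j}{q-j}.$$

The $p_j$ are positive and sum to one. Since $4^{-j}\binom{2j}j\le(j+1)^{-1/2}$,

$$\sum_jp_j^2\le\sum_{j=0}^q\frac1{(j+1)(q-j+1)}\le\frac{2(1+\ln(q+1))}{q}. \tag{B1}$$

The derivative $G'$ is negative at each zero of $G$. Hence there are real numbers $\epsilon_0,b_1,\dots,b_q$ with

$$\frac1{G(\zeta)}=\zeta-\epsilon_0-\sum_{j=1}^q\frac{b_j^2}{\zeta-j}.$$

Set $\epsilon=j_0+\epsilon_0$. On orthonormal vectors $\phi$ and $\{\chi_S:|S|=\nu\}$, define

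$$H_{\rm eff}=\epsilon|\phi\rangle\langle\phi|+\sum_{|S|=\nu}\theta(S)|\chi_S\rangle\langle\chi_S|+\sum_{j=1}^qb_j\big(|\phi\rangle\langle\chi_{S_j}|+|\chi_{S_j}\rangle\langle\phi|\big).$$

Then $\langle\phi|(\zeta-H_{\rm eff})^{-1}|\phi\rangle=G(\zeta-j_0)$. The $(q+1)$-dimensional coupled subspace thus has eigenvalues $j_0+j+\frac12$, for $0\le j\le q$, and its eigenvectors have weights $p_j$ on $\phi$. The uncoupled states have integer eigenvalues. The half-integer eigenvalues are therefore simple.

### 3. Realization with a uniform field

We produce the couplings through virtual transitions to high-energy configurations, a device familiar from perturbative gadgets [15,16]. Conjugation by $\prod_i\sigma_i^z$ leaves $Q_V$ unchanged, so we may work with $H=V-hX$.

The block has $n=m+2$ spins. They form a register $z\in\{0,1\}^m$ and two flags, which label four layers. The construction has a large parameter $K$ and a small parameter $\kappa>0$. On the register define

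$$H_0=v_K+K|z|-h\sum_{i=1}^m\sigma_i^x,\qquad v_K=m\Big(\sqrt{K^2/4+h^2}-K/2\Big),$$

where $|z|$ is the Hamming weight. This operator has a unique ground state $\phi$, with energy zero and positive entries. As $K\to\infty$, we have $\phi(0)\to1$ and $v_K\to0$.

Next put $\omega_i=h+\kappa\theta_i/2$, $g_i=\sqrt{\omega_i^2-h^2}$ and $W_\kappa=\sum_i\omega_i-2h\nu$, and define

$$H_1=W_\kappa+\sum_{i=1}^m(g_i\sigma_i^z-h\sigma_i^x).$$

Its product eigenvectors $\chi_S^\kappa$, labelled by the set $S$ of excited spins, have energies exactly $2h(|S|-\nu)+\kappa\theta(S)$. As $\kappa\to0$ they converge to the $\sigma^x$ basis vectors $\chi_S$, while $g_i\to0$ and $W_\kappa\to W$.

Choose a constant $M$ large enough that

$$c(z)=\frac{M-\sum_jb_j\chi_{S_j}(z)}{\phi(z)}$$

is positive, and regard $c$ as a diagonal matrix. The constant vector is orthogonal to every $\chi_S$ with $|S|=\nu$. So $\langle\chi_{S_j}|c|\phi\rangle=-b_j$, and this matrix element vanishes for every other $\nu$-set.

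The classical energy of the block is

$$V(\text{flags},z)=\begin{cases}v_K+K|z|+\kappa\epsilon+\kappa c(z),&\text{flags }00,\\[2pt] 2h^2/(\kappa c(z)),&\text{flags }01\text{ or }10,\\[2pt] W_\kappa+\sum_ig_i(-1)^{z_i}+\kappa c(z),&\text{flags }11.\end{cases}$$

If $v_K<W$ and $\kappa$ is small, its unique ground state is $x_0=(00,0)$.

Hold $m$ and $K$ fixed and let $\kappa\to0$. In the matrix $H/\kappa-i$, each of the diagonal blocks $01$ and $10$ has inverse $\kappa^2c/(2h^2)+O(\kappa^3)$. Each is coupled to both layers $00$ and $11$ by $-h/\kappa$ times the identity. Eliminating these two blocks subtracts $c+O(\kappa)$ from all four remaining blocks. On the diagonal this cancels the terms $\kappa c(z)$ in $V$. The Schur complement is

$$\begin{pmatrix}H_0/\kappa+\epsilon&-c\\-c&H_1/\kappa\end{pmatrix}-i+O(\kappa).$$

Compress it to the span of $\phi$ in layer $00$ and the $\chi_S^\kappa$ with $|S|=\nu$ in layer $11$. The compression converges to $H_{\rm eff}-i$. The complementary block has inverse $O(\kappa)$, and the off-diagonal blocks are bounded. Block inversion gives the norm convergence

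$$(H/\kappa-i)^{-1}\longrightarrow(H_{\rm eff}-i)^{-1}\oplus0.$$

A simple eigenvalue of a matrix, and its spectral projector, vary continuously under small perturbations. For small $\kappa$, the operator $H$ therefore has $q+1$ simple eigenvalues whose normalized eigenvectors $\psi_0,\dots,\psi_q$ converge to those found in part 2. In the limit, $\psi_j$ has weight $p_j$ on $\phi$ and the rest of its weight in layer $11$.

### 4. The acceptance probability

Let $A=e^{-\beta(V-V(x_0))}$, so that $0\le A\le1$. By Eq. (2), the left side of Eq. (13) equals $\sum_\lambda\langle x_0|\Pi_\lambda A\Pi_\lambda|x_0\rangle$. It is at most

$$\Phi(V)=1-\sum_{j=0}^q\psi_j(x_0)^2+\sum_{j=0}^q\psi_j(x_0)^2\,\langle\psi_j|A|\psi_j\rangle.$$

Part 3 gives $\psi_j(x_0)^2\to p_j\phi(0)^2$ and $\limsup\langle\psi_j|A|\psi_j\rangle\le p_j+e^{-\beta(W-v_K)}$. Hence

$$\limsup_{\kappa\to0}\Phi(V)\le1-\phi(0)^2+\sum_jp_j^2+e^{-\beta(W-v_K)}.$$

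As $K\to\infty$, the right side tends to $\sum_jp_j^2+e^{-\beta W}$. By Eq. (B1) and $n=m_0+O(\log m_0)$, this is at most $e^{-nr+O(\log n)}$.

Choose first $m_0$ large, then $K$ large, and then $\kappa$ small, so that $\Phi(V)<e^{-n(r-\eta)}$. Under small changes of $V$, the $q+1$ eigenvalues stay simple, $x_0$ stays the unique ground state, and $\Phi$ varies continuously. A small ball around $V$ is the required set $\mathcal V$. ∎
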